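# A short convergence proof for grid-accelerated Delaunay-based derivative-free optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the convergence theorem of Beyhaghi and Bewley for Δ-DOGS(Z), a derivative-free algorithm for bound-constrained problems with an achievable target value. The theorem states that, if the algorithm never halts, its datapoints have a limit point at which the objective function equals the target. The original proof assumes uniform Lipschitz and Hessian bounds on the objective function and its interpolants. The present proof needs only the Lipschitz bounds. The second-order analysis is replaced by the reflection of one grid point through the minimizer of the search function, followed by the triangle inequality.

**Keywords** Derivative-free optimization · Delaunay triangulation · Cartesian grid · Global convergence

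## 1 Introduction

This paper concerns the bound-constrained problem

$$\text{minimize } f(x) \quad\text{over}\quad L=\{x\in\mathbb R^n \mid a\le x\le b\},\qquad a<b, \tag{1}$$

where vector inequalities are read componentwise. A target value $f_0$ is given. It is assumed throughout to be *achievable*, meaning that $f(x^*)\le f_0$ for some $x^*\in L$.

The algorithm Δ-DOGS of Beyhaghi, Cavaglieri and Bewley [3] addresses (1) by combining an interpolant of the known values of $f$ with an uncertainty function built on a Delaunay triangulation. Its variant Δ-DOGS(Z), due to Beyhaghi and Bewley [2], keeps all points on a successively refined Cartesian grid and leaves some of them unevaluated. The main result of that work [2, Theorem 2] is that, under uniform Lipschitz and Hessian bounds on $f$ and the interpolants, a run which never halts has a limit point where $f=f_0$.

Three lines of earlier work bear on the proof given here.

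The first, and closest, is the analysis in [2] itself. After showing that the grid is refined infinitely often, it estimates the best function value at a refinement through four lemmas [2, Lemmas 2–5]. These use the KKT conditions, a reformulation of the search problem taken from [3], an auxiliary convex function on the simplex containing a global minimizer, and a case distinction between two search functions. Trust restriction iterations are treated separately. The later analysis of the related algorithm α-DOGS [1] retains the Hessian bounds, the KKT lemma and the auxiliary function.

The second is the theory of pattern search [6], in which the finiteness of each grid forces the mesh to be refined. This part of the analysis is already elementary in [2], and its counting argument is kept.

The third is the convergence theory of other response surface methods, such as the radial basis function method [5] and expected improvement [7]. From it we borrow the idea that, if the preferred candidate has small uncertainty, no large region can remain unexplored.

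The obstacle to using this idea for Δ-DOGS(Z) is that the uncertainty function can be large very close to a datapoint (see Remark 2). We overcome it by comparing the candidate $x$ with the single competitor $2x-y$, where $y$ is the grid point nearest to $x$. At a refinement, the competitor has about the same interpolated value as $x$ and, up to a small error, at least twice the uncertainty. A candidate whose interpolated value is well above the target can therefore win only if its uncertainty is small. Reflection is a familiar device for bounding the slope of a convex function, but we know of no earlier use of it for these algorithms.

The paper is organized as follows. Section 2 recalls the uncertainty function, and Sect. 3 states the algorithm. Section 4 proves the convergence theorem under the Lipschitz bounds alone, without relying on any of the cited results. Section 5 concludes.

## 2 The Delaunay-based uncertainty function

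This section recalls a construction from [3]. Norms are Euclidean, and $\operatorname{Dis}(x,S)=\min_{z\in S}\|x-z\|$.

**Definition 1** Let $S\subset L$ be a finite set containing the vertices of $L$. A *Delaunay triangulation* of $S$ is a triangulation of $L$ into simplices $\Delta_i$, with vertex set $S$, such that no point of $S$ lies strictly inside the circumsphere of any $\Delta_i$. If this sphere has center $Z_i$ and radius $R_i$, the *uncertainty function* $e$ is given by

$$e(x)=e_i(x)\quad\text{for } x\in\Delta_i,\qquad\text{where}\quad e_i(x)=R_i^2-\|x-Z_i\|^2. \tag{2}$$

The pieces agree on common faces, because $e_i-e_j$ is affine and vanishes at the common vertices. By definition, $e=0$ on $S$ and $R_i=\operatorname{Dis}(Z_i,S)$.

## 3 Delaunay-based optimization with a grid

This section states Δ-DOGS(Z), that is, Algorithm 2 of [2] together with the trust restriction of [2, Sect. 4]. Three definitions are needed first.

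**Definition 2** The *grid of level* $\ell$, denoted $L_\ell$, consists of the points whose $j$th coordinate is, for every $j$, one of the numbers

$$a_j+m\,2^{-\ell}(b_j-a_j),\qquad m=0,1,\dots,2^\ell.$$

A *quantization* of $x\in L$ is any point of $L_\ell$ nearest to $x$. We write $\delta_\ell=\|b-a\|/2^{\ell+1}$.

**Definition 3** Let $A(x)$ be the set of bound constraints active at $x$. The pair $(x,S)$ is *activated* if $A(x)\subseteq A(z)$ for every point $z$ of $S$ nearest to $x$.

**Definition 4** At iteration $k$, let $S_E^k$ be the set of *evaluated points*, $S_U^k$ the set of *support points*, and $S^k=S_E^k\cup S_U^k$. Let $p^k$ interpolate $f$ on $S_E^k$, and let $e^k$ be the uncertainty function of $S^k$. Where $p^k(x)\ge f_0$, the *continuous* and *discrete search functions* are

$$s_c^k(x)=\frac{p^k(x)-f_0}{e^k(x)},\qquad s_d^k(x)=\frac{p^k(x)-f_0}{\operatorname{Dis}(x,S_E^k)}. \tag{3}$$

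Elsewhere, both equal $p^k(x)-f_0$. A positive number divided by zero is $+\infty$. The value given to $0/0$ plays no role below.

---

**Algorithm 1** Δ-DOGS(Z). The run halts as soon as a computed value of $f$ is at most $f_0$.

0. Choose a level $\ell$ and set $k=0$. Let $S_U^0$ be the set of vertices of $L$. Evaluate $f$ on a set $S_E^0\subseteq L_\ell$ containing $n+1$ affinely independent points.
1. Construct $p^k$ and $e^k$, and let $x_k$ be a global minimizer of $s_c^k$ on $L$.
2. (*Trust restriction*) If $p^k(x_k)<f_0$, move $x_k$ along the segment joining it to a nearest point of $S_E^k$, to a position where $p^k(x_k)=f_0$.
3. Let $y_k$ be a quantization of $x_k$ on $L_\ell$.
4. Perform the first action that applies:
   - (*Inactivated*) If $(x_k,S^k)$ is not activated, add $y_k$ to $S_U$.
   - (*Evaluating*) If a minimizer $w_k$ of $s_d^k$ on $S_U^k$ satisfies $s_d^k(w_k)\le s_d^k(x_k)$, move $w_k$ from $S_U$ to $S_E$ and evaluate $f(w_k)$.
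   - (*Identifying*) If $y_k\notin S_E^k$, add $y_k$ to $S_E$ and evaluate $f(y_k)$.
   - (*Refinement*) Otherwise, increase $\ell$ by one.
5. Increase $k$ by one and return to step 1.

---

**Remark 1** This listing makes explicit three conventions used in [2]:

a. The interpolant is updated after each evaluation [2, Definition 4].

b. Quantization takes place after the trust restriction [2, Remark 6].

c. In a run that never halts, every computed value, including the initial ones, exceeds $f_0$ [2, beginning of Sect. 5].

## 4 Analysis of the algorithm

Consider a run of Algorithm 1 that never halts. The sets $S^k$ and $S_E^k$ never lose a point and, since the grids are nested, they lie on the current grid. We first show that the grid is refined infinitely often, starting from an observation about rounding.

**Lemma 1** *If $y$ is a quantization of $x\in L$ on $L_\ell$, then*

$$\|x-y\|\le\delta_\ell,\qquad 2x-y\in L,\qquad A(x)\subseteq A(y).$$

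*Proof* The grid is a product set, so each coordinate $y_j$ is a grid value nearest to the coordinate $x_j$. These values are equally spaced and include $a_j$ and $b_j$. Hence

$$|x_j-y_j|\le\min\{(b_j-a_j)/2^{\ell+1},\ x_j-a_j,\ b_j-x_j\},$$

which gives all three statements. □

**Theorem 1** *A run of Algorithm 1 that never halts contains infinitely many refinement iterations.*

*Proof* We count as in [2]. If there are only finitely many refinements, all the sets $S^k$ lie in one finite grid.

Whenever $y_k\in S^k$, every point of $S^k$ nearest to $x_k$ is a quantization of $x_k$, so $(x_k,S^k)$ is activated by Lemma 1. Thus each inactivated iteration enlarges $S^k$. Each identifying iteration enlarges $S_E^k$. Both kinds therefore occur only finitely often, and eventually every iteration is evaluating. This is impossible, since each evaluating iteration shrinks the finite set $S_U^k$. □

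The remaining analysis uses the following condition, which is Assumption 1 of [2]. The Hessian bounds of [2, Assumption 2] are not needed.

**Assumption 1** There is a number $\hat L>0$ such that $f$, $p^k$ and $p^k-f$ are $\hat L$-Lipschitz on $L$ for all $k$.

Two more lemmas lead to the theorem. The first gives lower bounds on the uncertainty function. The second uses them to estimate the best value known at a refinement.

**Lemma 2** *Let $S$ and $e$ be as in Definition 1, and let $x\in L$. Then*

$$e(x)\ge \operatorname{Dis}(x,S)^2. \tag{4}$$

*If moreover $y\in S$ and $2x-y\in L$, then*

$$e(2x-y)\ge 2e(x)-2\|x-y\|^2. \tag{5}$$

*Proof* For any $Z\in\mathbb R^n$, the function $u\mapsto e(u)+\|u-Z\|^2$ is affine on each simplex, and is at least $\operatorname{Dis}(Z,S)^2$ at the vertices. Therefore

$$e(u)\ge\operatorname{Dis}(Z,S)^2-\|u-Z\|^2\qquad\text{for all } u\in L.$$

Taking $Z=u=x$ gives (4). Taking $Z=Z_i$, where $x\in\Delta_i$, gives $e\ge e_i$ on $L$. Since $e(y)=0$, the parallelogram law yields

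$$e(2x-y)=e(2x-y)+e(y)\ge e_i(2x-y)+e_i(y)=2e(x)-2\|x-y\|^2. \qquad □$$

**Lemma 3** *Suppose that $f_0$ is achievable and Assumption 1 holds. If iteration $k$ refines the grid $L_\ell$, then*

$$\min_{z\in S_E^k}f(z)-f_0\le 4\hat L\,\delta_\ell. \tag{6}$$

*Proof* Drop the indices $k$ and $\ell$, so that $x=x_k$, $y=y_k$ and $\delta=\delta_\ell$. Put $q=p-f_0$ and $d=\operatorname{Dis}(\cdot,S_E)$, and suppose that (6) fails. At a refinement $y\in S_E$, so $q(y)=f(y)-f_0>4\hat L\delta$. Since $\|x-y\|\le\delta$,

$$q(x)>3\hat L\delta,\qquad d(x)\le\delta. \tag{7}$$

In particular $q(x)\neq0$, so step 2 did not move $x$, and $x$ minimizes $s_c$. As $s_c(x)>0$, it follows that $q\ge0$ on $L$. Moreover,

$$q(x)\,e(u)\le q(u)\,e(x)\quad(u\in L),\qquad q(x)\,d(w)\le q(w)\,d(x)\quad(w\in S). \tag{8}$$

Each of these inequalities is trivial if its left side is zero. Otherwise, the first restates $s_c(x)\le s_c(u)<\infty$. The second restates $s_d(x)\le s_d(w)<\infty$, which holds because then $w\in S_U$ and the evaluating test has failed.

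*Reflection.* By Lemma 1, the point $u=2x-y$ lies in $L$. By (7), $q(u)\le q(x)+\hat L\delta\le\frac43q(x)$. Thus (5) and (8) give

$$2e(x)-2\delta^2\le e(u)\le\tfrac43e(x),$$

so that $e(x)\le3\delta^2$. Substituting this bound and (7) into (8), we obtain

$$\hat L\,e\le\delta\,q\quad\text{on }L,\qquad 3\hat L\,d\le q\quad\text{on }S. \tag{9}$$

*Triangle inequality.* Take $x^*\in L$ with $f(x^*)\le f_0$. Let $z$ be a point of $S_E$ nearest to $x^*$, and put $D=\|x^*-z\|=d(x^*)$. The functions $f$ and $p-f$ are $\hat L$-Lipschitz, and the latter vanishes at $z$. Hence

$$4\hat L\delta<f(z)-f(x^*)\le\hat LD,\qquad q(x^*)\le p(x^*)-f(x^*)\le\hat LD. \tag{10}$$

Now let $w$ be a point of $S$ nearest to $x^*$. By (4), (9) and (10),

$$\|x^*-w\|^2\le e(x^*)\le\delta D<D^2/4.$$

Consequently $q(w)\le q(x^*)+\hat L\|x^*-w\|<\frac32\hat LD$, and (9) gives $d(w)<D/2$. But then

$$D=d(x^*)\le\|x^*-w\|+d(w)<D/2+D/2,$$

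a contradiction. □

**Remark 2** The bound $e(x)\le3\delta^2$ does not follow from $\|x-y\|\le\delta$ alone. Let $L=[0,1]^2$ and $t=2^{-\ell}$ with $\ell\ge1$, and let $S$ consist of the four corners and $y=(\frac12,t)$. The point $x=(\frac12,\frac34t)$ has quantization $y$, yet $e(x)=\frac1{16}+\frac3{16}t^2$, which does not tend to zero with $t$. This is why the reflection step uses the minimality of $x$.

**Theorem 2** *Suppose that $f_0$ is achievable and Assumption 1 holds. If Algorithm 1 never halts, then the set $\bigcup_kS_E^k$, and hence also $S^\infty=\bigcup_kS^k$, has a limit point $v\in L$ with $f(v)=f_0$.*

*Proof* Let $v_k$ minimize $f$ on $S_E^k$. The values $f(v_k)$ are nonincreasing, and they exceed $f_0$ because the run never halts. By Theorem 1, refinements occur at arbitrarily high levels, so $f(v_k)\to f_0$ by Lemma 3. Since $L$ is compact, a subsequence of $(v_k)$ converges to some $v\in L$, and $f(v)=f_0$ by continuity. Finally, $v_k\ne v$ for every $k$, because $f(v_k)>f_0$. Thus $v$ is a limit point of $\bigcup_kS_E^k$. □

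## 5 Conclusions

The convergence theorem of [2] has been proved for the same algorithm, with the same conclusion, from a subset of the original hypotheses: an achievable target and the Lipschitz bounds of Assumption 1. The argument is simpler in three respects:

- Lemma 3 takes the place of Lemmas 2–5 and Remark 6 of [2]. It needs no case distinction between the two search functions, and no separate estimate for trust restriction iterations.
- No derivative, constraint qualification or KKT condition is used. The theorem therefore also covers nonsmooth objective functions and interpolants that satisfy Assumption 1.
- The geometric input is limited to Lemmas 1 and 2, each proved in a few lines from the definitions.

The intermediate estimate (6) differs slightly from its counterpart in [2, Lemma 5], which is $\max\{3\hat L\delta_\ell,\,6\hat K\delta_\ell^2\}$ with $\hat K$ the constant in the Hessian bounds. The present estimate has the same order in $\delta_\ell$ and does not involve $\hat K$, but its leading constant is 4 rather than 3. This constant has no effect on Theorem 2.

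## References

1. Beyhaghi, P., Alimo, R., Bewley, T.: A derivative-free optimization algorithm for the efficient minimization of functions obtained via statistical averaging. arXiv:1910.12393 (2019)
2. Beyhaghi, P., Bewley, T.: Implementation of Cartesian grids to accelerate Delaunay-based derivative-free optimization. J. Glob. Optim. **69**, 927–949 (2017)
3. Beyhaghi, P., Cavaglieri, D., Bewley, T.: Delaunay-based derivative-free optimization via global surrogates, part I: linear constraints. J. Glob. Optim., DOI 10.1007/s10898-015-0384-2
4. Edelsbrunner, H., Seidel, R.: Voronoi diagrams and arrangements. Discrete Comput. Geom. **1**, 25–44 (1986)
5. Gutmann, H.-M.: A radial basis function method for global optimization. J. Glob. Optim. **19**, 201–227 (2001)
6. Torczon, V.: On the convergence of pattern search algorithms. SIAM J. Optim. **7**(1), 1–25 (1997)
7. Vazquez, E., Bect, J.: Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. J. Stat. Plan. Inference **140**, 3088–3095 (2010)
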